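# Diffusion Models Learn Mixtures of Low-Rank Gaussians from (1+o(1))Kd Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-dimensional structure is the standard explanation for the small number of samples that diffusion models need. For a mixture of $K$ Gaussians of rank $d$, Wang et al. showed that minimizers of the training loss recover the underlying subspaces from about $K^6d\log K$ samples per component. They assumed orthogonal subspaces, vanishing noise, and a hard-max network that sees the clean sample. We show that $(1+o(1))d$ samples per component suffice when $\log K=o(d)$, and that no estimator succeeds with a smaller leading constant. The subspaces may intersect, the error bound holds for arbitrary adversarial noise, and the network may be the exact softmax denoiser of the mixture. For the hard-max network we also determine the behavior at the phase transition. With $(1+\varepsilon)d$ samples per component and $K\ge3$, the worst-case amplification of the noise has order exactly $\varepsilon^{-3}$, whereas PCA with known labels achieves $\varepsilon^{-2}$.

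## 1 Introduction

A diffusion model is trained by fitting a network that removes Gaussian noise from finitely many examples [HJA20]. For a general density, the number of examples must grow exponentially with the ambient dimension [OAS23]. Wang, Zhang, Zhang, Chen, Ma and Qu [WZZ+24] showed how this cost disappears for a mixture of low-rank Gaussians (MoLRG). They reduced the training loss to subspace clustering and proved that its global minimizers recover the $K$ subspaces of dimension $d$.

Their main result [WZZ+24, Theorem 4] has four restrictions. It needs order $K^6(d\log K+\log N)$ samples per component, while its converse applies only below $d$. The subspaces must be mutually orthogonal. The noise on each of the $N$ samples must be $O(\sqrt d/N)$. Finally, the network chooses its expert from the clean sample, which is unavailable during generation. The authors list non-orthogonal subspaces and softmax networks as open directions. This leads to the following question.

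> *At what sample size do minimizers of the diffusion loss begin to learn a MoLRG distribution, and does the answer hold for the actual softmax denoiser?*

### 1.1 Our Contributions

For equal mixing weights, we locate the transition at $N=Kd$.

- *Recovery at the threshold.* Theorem 3 bounds the error of every global minimizer as soon as each component has $d+O(\sqrt{d\log(Kd)})$ samples. For this sample size, the normalized affinities between the subspaces need only be bounded away from one. There is no assumption on the noise.
- *The softmax denoiser.* Theorem 2 shows that the softmax loss is uniformly close to the subspace clustering objective, for every time weighting and all parameters. The recovery guarantee therefore holds for this network, up to an explicit term that vanishes as $d/\log K\to\infty$.
- *Matching lower bounds.* Theorem 4 shows that the leading constant in $N=Kd$ is optimal for all estimators. It also shows that the cubic blow-up in our bound is attained by minimizers of the hard-max loss.

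### 1.2 Notation and Organization

**Notation.** We write $\|A\|$, $\|A\|_F$ and $s_j(A)$ for the spectral norm, Frobenius norm and $j$-th largest singular value. The submatrix $A_T$ consists of the columns indexed by $T$. The set $\mathcal O^{n\times d}$ consists of the matrices with orthonormal columns. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Organization.** Section 2 describes the model, Section 3 states the results, Section 4 compares them with earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Setup

### 2.1 Preliminaries on Diffusion Models

After absorbing the deterministic scale factor into the network, the forward process is $x_t=x_0+\sigma_tg$ with $g\sim\mathcal N(0,I_n)$. Here $0<\sigma_t\le\sigma_1<\infty$ for $t\in(0,1]$. A denoiser $x_\theta$ is trained by minimizing
$$\ell(\theta)=\frac1N\sum_{i=1}^N\int_0^1\lambda_t\,\mathbb E_g\big\|x_\theta(x^{(i)}+\sigma_tg,t)-x^{(i)}\big\|^2\,dt, \tag{1}$$
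where $\lambda_t\ge0$ and $0<\int_0^1\lambda_t\,dt<\infty$. We set $\alpha_t=(1+2\sigma_t^2)/(1+\sigma_t^2)^2$ and $\Lambda=\int_0^1\lambda_t\alpha_t\,dt$.

### 2.2 Mixture of Low-Rank Gaussians

**Assumption 1.** Let $K\ge2$ and $U_1^\star,\dots,U_K^\star\in\mathcal O^{n\times d}$. Given labels $z_i\in[K]$, the samples are
$$x^{(i)}=y_i+e_i,\qquad y_i=U_{z_i}^\star a_i,\qquad a_i\overset{\rm iid}\sim\mathcal N(0,I_d).$$
The vectors $e_i$ are arbitrary and may depend on all other variables.

**Assumption 2.** For some $\rho\in(0,1]$, we have $\|U_k^{\star T}U_l^\star\|_F^2\le(1-\rho)d$ whenever $k\ne l$.

Orthogonal subspaces correspond to $\rho=1$. A small constant $\rho$ allows two subspaces to share most of their dimensions, and it allows $Kd\gg n$.

We condition on the labels. Let $\mathcal C_k=\{i:z_i=k\}$ and $N_k=|\mathcal C_k|$, with extreme values $N_{\min}$ and $N_{\max}$. Let $X,Y,A,E$ have columns $x^{(i)},y_i,a_i,e_i$. The relative surplus of samples, the imbalance and the noise-to-signal ratio are
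$$\varepsilon=1-\frac d{N_{\min}},\qquad\beta=\frac{N_{\max}}{N_{\min}},\qquad\eta^2=\frac{\|E\|_F^2}{Nd}.$$

### 2.3 Network Parameterization

The parameter is $\theta=(U_1,\dots,U_K)\in(\mathcal O^{n\times d})^K$, with no constraint between different bases. Write $P_k=U_kU_k^T$ and $p_\theta=\frac1K\sum_k\mathcal N(0,P_k)$. The posterior mean under $p_\theta$ [WZZ+24, Lemma 1] is the *softmax network*
$$x_\theta(x_t,t)=\frac1{1+\sigma_t^2}\sum_{k=1}^Kw_kP_kx_t,\qquad w_k\propto\exp\Big(\frac{\|P_kx_t\|^2}{2\sigma_t^2(1+\sigma_t^2)}\Big),\quad\sum_kw_k=1. \tag{2}$$
The *hard-max network* of [WZZ+24] puts all weight on the smallest index maximizing $\|P_kx_0\|$. We denote the two losses by $\ell^{\rm soft}$ and $\ell^{\rm hard}$. The subspace clustering objective and the estimation error are
$$F_X(\theta)=\sum_{i=1}^N\min_k\|(I-P_k)x^{(i)}\|^2,\qquad{\rm err}(\theta)=\min_\Pi\sum_{k=1}^K\|P_{\Pi(k)}-P_k^\star\|_F^2,$$
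where $\Pi$ ranges over permutations. We define $F_Y$ in the same way from the $y_i$. Note that ${\rm err}(\theta)\le2Kd$.

## 3 Sample Complexity Analysis

Fix $\delta\in(0,1/2]$ and put $L=\log(Kd/\delta)$. Our sample size condition is
$$\rho\,\varepsilon\ge C_0\sqrt{L/d}, \tag{3}$$
where $C_0$ is a sufficiently large absolute constant. If $\rho^2d\ge4C_0^2L$, it holds whenever $N_{\min}\ge d+2C_0\rho^{-1}\sqrt{dL}$.

### 3.1 A First Step: The Noiseless Clustering Objective

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (3) hold. With probability at least $1-\delta/2$,*
$$F_Y(\theta)\ge c\,\rho^2\varepsilon^3N_{\min}\,{\rm err}(\theta)\qquad\text{for all }\theta.$$

The proof is in Appendix A.1. The argument of [WZZ+24] finds a fitted subspace that receives a $1/K$ fraction of a true cluster. This is uninformative unless $N_k>Kd$, because any $d$ points can be fitted exactly. We instead show that a subspace receiving appreciably more than $d$ points, from any mixture of clusters, must be close to a true subspace or incur a cost. Every point that one subspace fails to receive must then be paid for by another.

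### 3.2 Learning a Mixture of Low-Rank Gaussians

We next relate both losses to $F_X$. Define
$$\omega=\frac1\Lambda\int_0^1\lambda_t\alpha_t\min\Big\{1,(\sigma_t+\sigma_t^2)\sqrt{\tfrac{\log K}d}\Big\}\,dt.$$
For any fixed schedule, $\omega=O(\sqrt{\log K/d})$.

**Theorem 2.** *Suppose that $K\ge2$ and $\log K\le d$. For all $X$ and $\theta$,*
$$\ell^{\rm hard}(\theta)=\ell_0+\frac\Lambda NF_X(\theta),\qquad\big|\ell^{\rm soft}(\theta)-\ell^{\rm hard}(\theta)\big|\le C\Lambda\,\omega\Big(d+\frac{\|X\|_F^2}N\Big),$$
*where $\ell_0$ does not depend on $\theta$.*

The proof is in Appendix A.2. The identity is [WZZ+24, Theorem 3], for which orthogonality is unnecessary. The inequality gives a rigorous form of the approximation proposed in Appendix B.3 of that paper. It holds even when experts coincide or are tied on a sample. We can now state the main result.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (3) hold. With probability at least $1-\delta$, for every noise matrix $E$ and every $\hat\theta$ with $\ell(\hat\theta)\le\ell(\theta^\star)$,*
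$${\rm err}(\hat\theta)\le\frac{C\,\big(\|E\|_F^2+\xi Nd\big)}{\rho^2\varepsilon^3N_{\min}}, \tag{4}$$
*where $\xi$ is as follows.*

*(i) For $\ell=\ell^{\rm hard}$, we may take $\xi=0$.*

*(ii) For $\ell=\ell^{\rm soft}$, we may take $\xi=\omega$.*

*(iii) For $\ell=\ell^{\rm soft}$, we may take $\xi=\exp\big(-c\rho^2d/(1+\sigma_1^2)^2\big)$, provided that $\delta\le1/N$ and $(1+\sigma_1^2)\sqrt{\log K/d}\le c_1\rho^4\varepsilon^3/\beta$. Here $c_1$ is a sufficiently small absolute constant.*

The theorem covers global minimizers over any parameter set containing $\theta^\star$, including the jointly orthonormal set of [WZZ+24]. It has the following consequences for the labels and for the learned distribution.

**Corollary 1.** *In the setting of Theorem 3(i), let $\delta\le1/N$. With probability at least $1-\delta$, the following hold after a permutation of the indices.*

*(a) The hard-max rule misassigns at most a fraction $C\beta\eta^2/(\rho^4\varepsilon^3)$ of the samples.*

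*(b) If $\|E\|_F^2\le c\rho^3\varepsilon^3N_{\min}$ and $\max_i\|e_i\|^2\le c\rho d$, it misassigns none. If in addition $\hat\theta$ minimizes $\ell^{\rm hard}$ over $(\mathcal O^{n\times d})^K$, then*
$$\|\hat P_k-P_k^\star\|_F\le\frac{6\|E_{\mathcal C_k}\|_F}{\sqrt{N_k}-\sqrt d}\qquad\text{for all }k.$$

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold with independent uniform labels. Let $N\ge(1+\gamma)Kd$, where $3C_0\rho^{-1}\sqrt{L/d}\le\gamma\le1$. With probability at least $1-2\delta$, every minimizer $\hat\theta$ of $\ell^{\rm soft}$ satisfies*
$$\frac{W_2^2(p_{\hat\theta},p_{\theta^\star})}d\le\frac{{\rm err}(\hat\theta)}{Kd}\le\frac{C(\eta^2+\omega)}{\rho^2\gamma^3},$$
*where $W_2$ is the 2-Wasserstein distance.*

These results are proved in Appendices A.3 and A.4. We make two remarks.

- *Comparison with the earlier theorem.* Take $\rho=1$ and $\delta=1/N$. With large enough implicit constants, the hypotheses of [WZZ+24, Theorem 4(i)] imply $\varepsilon\ge1/2$ and (3). They also force $\|E\|_F^2\lesssim K^{-4}$. Corollary 1(b) allows total squared noise of order $N_{\min}$, and (4) remains informative up to order $KdN_{\min}$. Our componentwise bound requires that the bases can be varied separately. Under a joint orthogonality constraint, we claim the exact labels and the summed bound (4).
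- *Sample complexity.* Fix $\rho$ and the schedule. If $\log K=o(d)$ and $\eta\to0$, then $\gamma$ may tend to zero in Corollary 2. Thus $(1+o(1))Kd$ samples give vanishing relative error. With $2Kd$ samples, a small constant noise-to-signal ratio is tolerated, independently of $K$ and $n$.

### 3.3 Sharpness of the Phase Transition

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) Let $n\ge3Kd$ and $E=0$, and let $[U_1^\star,\dots,U_K^\star]$ be uniform on $\mathcal O^{n\times Kd}$. Every estimator $\hat\theta$, even one given the labels, satisfies $\mathbb E\,{\rm err}(\hat\theta)\ge Kd-N$.*

*(ii) Let $K\ge3$, let the subspaces be mutually orthogonal, and let $N_{\max}\le d+m$ for an integer $1\le m\le d/2$. With probability at least $1-Ke^{-cm}$, there are a noise matrix $E$ and a minimizer $\hat\theta$ of $\ell^{\rm hard}$ over $(\mathcal O^{n\times d})^K$ such that*
$$\|E\|_F^2\le CKm^3/d\qquad\text{and}\qquad{\rm err}(\hat\theta)\ge Kd/4.$$

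The proof is in Appendix A.5.

- *Location of the transition.* By (i), the expected relative error ${\rm err}/(Kd)$ is at least $\gamma$ when $N\le(1-\gamma)Kd$. This matches Corollary 2.
- *The price of unknown labels.* When all $N_k=d+m$, part (ii) gives ${\rm err}(\hat\theta)\ge c\|E\|_F^2/(\varepsilon^3N_{\min})$, which matches Theorem 3(i). PCA with known labels has error $O(\|E\|_F^2/(\varepsilon^2N_{\min}))$ by [WZZ+24, Theorem 2]. Hence, for orthogonal subspaces and within the range (3), the hard-max loss needs a surplus $\varepsilon\asymp\eta^{2/3}$ in the worst case, while a surplus of order $\eta$ suffices with labels.

## 4 Discussion on Related Results

**Global optimality in subspace clustering.** The closest result after [WZZ+24] is that of Liu, Wang and Balzano [LWB26, Theorem 5], who study minimizers of $F_X$ for non-orthogonal subspaces and Gaussian noise. For balanced clusters, they require $N_{\min}\gtrsim Kd$ and $\eta\lesssim\rho/K$, and they bound the misassigned fraction by $O((K\eta/\rho)^{1/3})$. For fixed $\rho$ and $d\gtrsim\log N$, Corollary 1(a) gives $O(\eta^2)$ from $2d$ samples per component under adversarial noise. Their bound depends more mildly on $\rho$, and they impose no lower bound on it.

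Lerman and Zhang [LZ11] study $\ell_p$ versions of the objective with outliers, and [WLSB22] analyzes the $K$-subspaces iteration. For generic noiseless data, $d+1$ points per subspace are known to determine the subspaces; see [PN16]. Theorem 1 is a quantitative counterpart of this fact.

**Diffusion models on unions of subspaces.** Yang et al. [YLJ+26] allow multimodal latent distributions but treat the linear encoders as known. Wu and Cai [WC26] obtain nonparametric rates after recovering the subspaces exactly by a separate algorithm. In our setting the loss itself must find the subspaces from noisy data. Chewi et al. [CKMM25] relate the diffusion loss to maximum likelihood for a particular weighting. Buchanan et al. [BPMD25] use softmax approximations to evaluate training losses on Gaussian mixtures in a study of memorization.

**Techniques.** The model and the reduction to subspace clustering are due to [WZZ+24]. Theorem 2 uses Stein's identity [Ste81]. Lemma 3 combines the leave-one-out resolvent identity of random matrix theory [SB95] with the bound on the sum of ridge leverage scores in [CMM17].

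## 5 Conclusion & Future Directions

We showed that minimizers of the diffusion loss learn an equal-weight MoLRG distribution from $(1+o(1))Kd$ samples, with the softmax denoiser and without orthogonality. We also found the exact exponent of noise amplification for the hard-max loss. Like [WZZ+24], we analyze global minimizers, so finding them efficiently near the threshold remains a separate question. We do not claim that the powers of $\rho$ or the term $\omega$ are optimal, and we have not treated components of unequal rank.

## References

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[BPMD25] S. Buchanan, D. Pai, Y. Ma, V. De Bortoli. On the edge of memorization in diffusion models. arXiv:2508.17689.

[CKMM25] S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161.

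[CMM17] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.

[DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.

[HJA20] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.

[LM00] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[LWB26] H. Liu, P. Wang, L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766.

[LZ11] G. Lerman, T. Zhang. Robust recovery of multiple subspaces by geometric $\ell_p$ minimization. *Ann. Statist.*, 2011.

[OAS23] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.

[PN16] D. Pimentel-Alarcón, R. Nowak. The information-theoretic requirements of subspace clustering with missing data. ICML, 2016.

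[SB95] J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

[Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

[Sza91] S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.

[WC26] J. Wu, C. Cai. Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. arXiv:2605.30153.

[Wei17] F. Wei. Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.*, 2017. arXiv:1606.03931.

[WLSB22] P. Wang, H. Liu, A. M.-C. So, L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. ICML, 2022.

[WZZ+24] P. Wang, H. Zhang, Z. Zhang, S. Chen, Y. Ma, Q. Qu. Breaking the curse of dimensionality: Diffusion models efficiently learn low-dimensional distributions. arXiv:2409.02426, revised version.

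[YLJ+26] R. Yang, Y. Li, B. Jiang, C. Chen, S. Li. Multi-subspace multi-modal modeling for diffusion models: Estimation, convergence and mixture of experts. arXiv:2601.01475.

## Appendix A. Proofs in Section 3

Throughout, $P$ denotes an orthogonal projector of rank $d$. We define
$$D_k(P)=\|(I-P)U_k^\star\|_F^2=\tfrac12\|P-P_k^\star\|_F^2\le d,\qquad D_*(P)=\min_kD_k(P),\qquad R(P,T)=\|(I-P)Y_T\|_F^2.$$
Condition (3) gives $\rho d\ge C_0^2L$. We also have $e^L\ge2Kd\ge4d$ and $e^{-5L}\le\delta/500$. The constants $c,C$ do not depend on $C_0$, which is chosen last.

If $\|W\|\le1$, then $\|WY_T\|_F$ is a 1-Lipschitz function of $A$ in the Frobenius norm. This property is preserved by sign changes, deterministic shifts and suprema. Lemmas 6 and 7 in Appendix B contain the concentration results that we use.

### A.1 Proof of Theorem 1

We first show that a subspace near one component cannot cheaply fit many points of the others.

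**Lemma 1.** *Fix a collection of at most $e^L$ samples. With probability at least $1-e^{-5L}$, the following hold within this collection.*

*(a) $\|y_i\|^2\le2d$, and $\|(I-P_k^\star)y_i\|^2\ge\rho d/2$ for all $k\ne z_i$.*

*(b) For all $k$, all $P$, and all sets $J$ disjoint from $\mathcal C_k$,*
$$\tfrac12\sqrt{\rho d|J|}\le\sqrt{R(P,J)}+10\sqrt{D_k(P)(d+|J|)}.$$

*Proof.* By Assumption 2 and Lemma 6(b), part (a) fails with probability at most $e^Le^{-d/8}+e^{2L}e^{-\rho d/16}\le e^{-6L}$.

Fix $J$ of size $j\ge1$. For a unit vector $u$ we have $\mathbb E\|Y_Ju\|^2=d$. Lemma 6(a) therefore gives $\mathbb P(\|Y_Ju\|>\sqrt d+3\sqrt j)\le e^{-9j/2}$. Using a $1/2$-net of size at most $5^j$, we obtain with probability at least $1/2$ that
$$\|Y_J\|\le2(\sqrt d+3\sqrt j)\le7\sqrt{d+j}.$$
On this event,
$$G_J:=\sup_{\|W\|\le1}\big(\|WY_J\|_F-7\|W\|_F\sqrt{d+j}\big)\le0.$$
Lemma 7 with $h=j$ shows that $G_J\le4\sqrt{jL}$ for all $J$, except with probability $2e^{-6L}$. Taking $W=P-P_k^\star$ and using (a), we get
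$$\sqrt{\rho dj/2}\le\|(I-P_k^\star)Y_J\|_F\le\sqrt{R(P,J)}+7\sqrt{2D_k(P)(d+j)}+4\sqrt{jL}.$$
Since $4\sqrt L\le0.2\sqrt{\rho d}$, part (b) follows. ∎

Set $m=\min\{N_{\min}-d,\,d\}$ and $\mu=m^2/d$. Then $m/d\ge\varepsilon$, so (3) yields
$$C_0^2L\le\rho^2\mu,\qquad\mu\le m\le d. \tag{5}$$
A *batch* is a fixed collection containing exactly $d+m$ samples from each component. It has at most $2Kd\le e^L$ samples. In Lemmas 2 and 3 and Propositions 1 and 2, we work in one batch, and $\mathcal C_k$ denotes its part from component $k$.

**Lemma 2.** *With probability at least $1-e^{-5L}$, for all $k$, all $P$, and all $T\subseteq\mathcal C_k$ with $|T|\ge d+m/4$,*
$$\sqrt{R(P,T)}\ge\tfrac1{24}\sqrt{\mu D_k(P)}-4\sqrt{|\mathcal C_k\setminus T|\,L}.$$

*Proof.* We have $R(P,T)\ge s_d(A_T)^2D_k(P)$ and $\sqrt{|T|}-\sqrt d\ge\sqrt\mu/12$. By Lemma 6(c), the function
$$\sup_P\Big(\tfrac1{24}\sqrt{\mu D_k(P)}-\sqrt{R(P,T)}\Big)$$
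is positive with probability at most $e^{-\mu/1152}\le e^{-8L}$. Use a union bound for the $K$ sets $T=\mathcal C_k$. For all other sets, use Lemma 7 with $h=|\mathcal C_k\setminus T|$. ∎

The next lemma applies to arbitrary mixtures, even if no component contributes $d$ points.

**Lemma 3.** *With probability at least $1-e^{-5L}$, the following holds. For all $k$, all $T\ne\mathcal C_k$ with $d+m/2\le|T|\le d+m$, and all $P$ with $D_*(P)\ge200L$,*
$$\sqrt{R(P,T)}\ge\frac1{16}\sqrt{\frac md\,D_*(P)\min\{m,D_*(P)\}}-4\sqrt{|T\triangle\mathcal C_k|\,L}.$$

*Proof.* By Lemma 7 with $h=|T\triangle\mathcal C_k|$, it suffices to prove the following for each fixed $T$: with probability at least $1/2$, the inequality without its last term holds for all admissible $P$.

Let $r=|T|-d$ and fix an integer $D\in[100L,d]$. For $i\in T$, define
$$\tau=\frac{rD}{16d},\qquad H=Y_TY_T^T+\tau I,\qquad H_i=H-y_iy_i^T,\qquad B_i=\tau U_{z_i}^{\star T}H_i^{-1}U_{z_i}^\star.$$
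Then $0\preceq B_i\preceq I$, and $B_i$ is independent of $a_i$. By Lemma 6(b), the implication
$${\rm tr}\,B_i\ge D/2\ \Longrightarrow\ a_i^TB_ia_i\ge D/4 \tag{6}$$
holds for all $i\in T$ and all such $D$, except with probability $2d^2e^{-100L/32}\le1/2$. We work on this event.

Suppose that $D_*(P)\ge D$ and $R:=R(P,T)\le\tau D$. Fix $i\in T$ and write $U=U_{z_i}^\star$, $Q=I-P$ and $D'=\|QU\|_F^2\ge D$. The Cauchy–Schwarz inequality gives
$$D'^2=\langle H_i^{-1/2}U,H_i^{1/2}QU\rangle^2\le\frac{{\rm tr}\,B_i}\tau\,(R+\tau D')\le2D'\,{\rm tr}\,B_i.$$
Thus (6) applies, and $q_i:=y_i^TH_i^{-1}y_i\ge D/(4\tau)=4d/r$. By the Sherman–Morrison formula and $|T|\le2d$,
$${\rm tr}(H^{-1}Y_TY_T^T)=\sum_{i\in T}\frac{q_i}{1+q_i}\ge|T|\Big(1-\frac r{4d}\Big)\ge d+\frac r2.$$
On the other hand, $\sum_{j>d}s_j(Y_T)^2\le R$ by the Eckart–Young theorem. Hence
$${\rm tr}(H^{-1}Y_TY_T^T)=\sum_j\frac{s_j(Y_T)^2}{s_j(Y_T)^2+\tau}\le d+\frac R\tau.$$
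It follows that $R\ge\tau r/2$. Therefore every $P$ with $D_*(P)\ge D$ satisfies
$$R(P,T)\ge\min\{\tau D,\tau r/2\}\ge\frac{rD\min\{r,D\}}{32d}.$$
To finish, take $D=\lfloor D_*(P)\rfloor\ge D_*(P)/2$ and use $r\ge m/2$. ∎

We combine the three lemmas into one inequality for a single fitted subspace.

**Proposition 1.** *Suppose that the events of Lemmas 1–3 hold for the batch. Given $P$, choose $k$ with $D_k(P)=D_*(P)$. Let $|T|=d+m-u$ with $0\le u\le m/2$, and let $j=|T\setminus\mathcal C_k|$. Then*
$$\rho\mu D_*(P)+\rho^2\mu j\le C\big(R(P,T)+uL\big).$$

*Proof.* Write $D=D_*(P)$ and $R=R(P,T)$. Since $j\le2d$, Lemma 1(b) gives
$$\rho j\le2400\,(R/d+D). \tag{7}$$
Together with (5), this yields
$$C_0^2\,jL\le\rho^2\mu j\le2400\,(R+\rho\mu D). \tag{8}$$
We claim that
$$\rho\mu D\le C\big(R+(u+j)L\big). \tag{9}$$
There are three cases.

- If $D\le R/d$, then (9) follows from $\mu\le d$.
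- If $j\le m/4$, then $T\cap\mathcal C_k$ has at least $d+m/4$ points and omits $u+j$ points of $\mathcal C_k$. Lemma 2 gives (9).
- Otherwise, (7) gives $D\ge\rho m/19200$, which is at least $200L$ by (5). Hence $\frac mdD\min\{m,D\}\ge\rho\mu D/19200$. Since $|T\triangle\mathcal C_k|=u+2j\ge1$, Lemma 3 gives (9).

For large $C_0$, the term $jL$ in (9) is absorbed using (8). This gives $\rho\mu D\le C(R+uL)$. A second use of (8) bounds $\rho^2\mu j$. ∎

**Proposition 2.** *On the same events, for every $\theta$, the contribution $F$ of the batch to $F_Y(\theta)$ satisfies $F\ge c\rho^2(m^3/d^2)\,{\rm err}(\theta)$.*

*Proof.* Partition the batch into $T_1,\dots,T_K$ by assigning each $y_i$ to a nearest fitted subspace. Then $F=\sum_lR(P_l,T_l)$. Choose $k(l)$ attaining $D_*(P_l)$, and define the deficit and excess
$$u_l=(d+m-|T_l|)_+,\qquad v_l=(|T_l|-d-m)_+.$$
The batch has $K(d+m)$ points, so $\sum_lu_l=\sum_lv_l$.

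We first show that $\rho^2\mu v_l\le CR(P_l,T_l)$. The set $T_l$ contains at least $v_l$ points outside $\mathcal C_{k(l)}$. If $1\le v_l\le d+m$, apply Proposition 1 with $u=0$ to a subset of $T_l$ of size $d+m$ that contains at least $v_l$ of these points. If $v_l>d+m$, apply it to $\lfloor v_l/(d+m)\rfloor$ disjoint sets of $d+m$ such points and add the results. Summing over $l$ and using (5), we obtain
$$\sum_lu_l\le\frac{CF}{\rho^2\mu},\qquad L\sum_lu_l\le CF. \tag{10}$$

For each $l$ with $u_l\le m/2$, choose $T_l'\subseteq T_l$ of size $d+m-u_l$, and put $j_l=|T_l'\setminus\mathcal C_{k(l)}|$. Proposition 1 and (10) give
$$\sum_{l:\,u_l\le m/2}\big(\rho\mu D_*(P_l)+\rho^2\mu j_l\big)\le CF. \tag{11}$$
Call $l$ *good* if $u_l\le m/2$ and $j_l<m/2$. By (10) and (11), at most $CF/(\rho^2\mu m)$ indices are not good.

For good $l$, the set $T_l$ contains more than $d\ge(d+m)/2$ points of $\mathcal C_{k(l)}$. Hence $l\mapsto k(l)$ is injective on the good indices. Extending it to a permutation gives
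$${\rm err}(\theta)\le2\sum_{l\text{ good}}D_*(P_l)+2d\cdot\frac{CF}{\rho^2\mu m}\le\frac{Cd^2F}{\rho^2m^3}.\qquad∎$$

*Proof of Theorem 1.* Select $\lfloor N_{\min}/(d+m)\rfloor\ge N_{\min}/(4d)$ disjoint batches. For each batch, the events of Lemmas 1–3 fail with total probability at most $\delta/4$. By Markov's inequality, with probability at least $1-\delta/2$ they hold for at least half of the batches. Sum Proposition 2 over these batches and use $m/d\ge\varepsilon$. ∎

### A.2 Proof of Theorem 2

Fix a sample $x$, a parameter $\theta$ and a noise level $\sigma=\sigma_t$. Let $\mathcal L^{\rm soft}$ and $\mathcal L^{\rm hard}$ be the corresponding expectations in (1). Put
$$p=\frac1{1+\sigma^2},\qquad b=1-p=p\sigma^2,\qquad\alpha=\alpha_t=1-b^2=p(1+b),\qquad\omega_\sigma=(\sigma+\sigma^2)\sqrt{\tfrac{\log K}d}.$$
Let $r_k=\|(I-P_k)x\|^2$, let $k_0$ be the hard-max index, and let $\Delta_k=r_k-r_{k_0}\ge0$. Theorem 2 follows by integrating and summing part (a) of the next lemma.

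**Lemma 4.** *Suppose that $K\ge2$ and $\log K\le d$.*

*(a) We have $\mathcal L^{\rm hard}=b^2\|x\|^2+bpd+\alpha r_{k_0}$ and*
$$|\mathcal L^{\rm soft}-\mathcal L^{\rm hard}|\le C\alpha\min\{1,\omega_\sigma\}(\|x\|^2+d).$$

*(b) Suppose that $\|x\|^2\le4d$ and that $\Delta_k\ge\kappa d$ for all $k\ne k_0$, where $0<\kappa\le1$. If $M:=\kappa^2d/(1+\sigma_1^2)^2\ge2000\log K$, then $|\mathcal L^{\rm soft}-\mathcal L^{\rm hard}|\le C\alpha d\,e^{-cM}$.*

*Proof.* Let $f_k=pP_k(x+\sigma g)$, $f=\sum_kw_kf_k$ and $V=\sum_kw_k\|f_k-f\|^2$. Expanding the square gives
$$\|f_k-x\|^2=b^2\|x\|^2+\alpha r_k-2bp\sigma\langle g,P_kx\rangle+bp\|P_kg\|^2. \tag{12}$$
Taking the expectation at $k=k_0$ gives the formula for $\mathcal L^{\rm hard}$.

*An exact formula for the difference.* From (2), $\nabla_gw_k=w_k(f_k-f)/\sigma$, and hence ${\rm div}_gf=p\sigma d+V/\sigma$. These functions are smooth with polynomial growth. Stein's identity $\mathbb E\langle g,f\rangle=\mathbb E\,{\rm div}_gf$ therefore gives
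$$\mathbb EV=\mathbb E\sum_kw_k\big[p\sigma\langle g,P_kx\rangle+b(\|P_kg\|^2-d)\big]. \tag{13}$$
Let $\phi_k=\langle g,(P_k-P_{k_0})x\rangle$ and $\psi_k=g^T(P_k-P_{k_0})g$. Insert (12) and (13) into the expectation of $\|f-x\|^2=\sum_kw_k\|f_k-x\|^2-V$. Since $\langle g,P_{k_0}x\rangle$ and $\|P_{k_0}g\|^2-d$ have mean zero, we get
$$\mathcal L^{\rm soft}-\mathcal L^{\rm hard}=\mathbb E\sum_{k\ne k_0}w_k\big[\alpha\Delta_k-p\sigma(1+2b)\phi_k-b^2\psi_k\big].$$
Let $S=\max_k(2\sigma|\phi_k|+\sigma^2|\psi_k|)$. Because $p(1+2b)\le2\alpha$ and $b^2\le\alpha\sigma^2$,
$$|\mathcal L^{\rm soft}-\mathcal L^{\rm hard}|\le\alpha\,\mathbb E\sum_{k\ne k_0}w_k(\Delta_k+S). \tag{14}$$

Each $\phi_k$ is a centered Gaussian with variance at most $\|x\|^2$. Each $\psi_k$ is a difference of two $\chi^2_d$ variables. Lemma 6 gives, for $v>0$,
$$\mathbb P\big(S>3\sigma\|x\|\sqrt v+4\sigma^2(\sqrt{dv}+v)\big)\le6Ke^{-v}. \tag{15}$$
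Integrating this tail and using $\log K\le d$ gives $(\mathbb ES^2)^{1/2}\le C\omega_\sigma(\|x\|^2+d)$. Moreover, $\|P_k(x+\sigma g)\|^2-\|P_{k_0}(x+\sigma g)\|^2\le S-\Delta_k$. With $\vartheta=2\sigma^2(1+\sigma^2)$, this implies
$$w_k\le\exp\big((S-\Delta_k)/\vartheta\big). \tag{16}$$

*Part (a) when $\omega_\sigma\le1$.* By (16),
$$\sum_kw_k\Delta_k\le S+\vartheta\sum_kw_k\log\frac1{w_k}\le S+\vartheta\log K\le S+2\omega_\sigma^2d.$$
The claim follows from (14).

*Part (a) when $\omega_\sigma>1$.* We show that both losses are within $C\alpha(\|x\|^2+d)$ of $\|x\|^2$. For the hard-max loss, this follows from $\mathcal L^{\rm hard}-\|x\|^2=bpd-\alpha\|P_{k_0}x\|^2$ and $p\le\alpha$. For the softmax loss, Lemma 6(b) gives $\mathbb E\max_k\|P_kg\|^2\le Cd$, so
$$\mathbb E(\|f\|^2+V)=\mathbb E\sum_kw_k\|f_k\|^2\le Cp(\|x\|^2+d).$$
Stein's identity also gives
$$|\mathbb E\langle x,f\rangle|=p\,\Big|\mathbb E\sum_kw_k\big(\|P_kx\|^2+\langle P_kx,f_k-f\rangle\big)\Big|\le p\|x\|^2+p\|x\|\sqrt{\mathbb EV}.$$
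Now use $\mathcal L^{\rm soft}-\|x\|^2=\mathbb E\|f\|^2-2\mathbb E\langle x,f\rangle$.

*Part (b).* Taking $v=M/1000$ in (15) gives $\mathbb P(S>\kappa d/2)\le6Ke^{-M/1000}$. When $S\le\kappa d/2$, (16) gives $1-w_{k_0}\le Ke^{-M/4}$. Hence $\mathbb E(1-w_{k_0})^2\le7e^{-M/2000}$. We also have $\Delta_k\le4d$ and $\omega_\sigma\le1$. The claim follows from (14) and the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Theorem 3

We use the elementary relations
$$F_X(\theta^\star)\le\|E\|_F^2,\qquad F_Y(\theta^\star)=0,\qquad F_Y(\theta)\le2F_X(\theta)+2\|E\|_F^2. \tag{17}$$
By Theorem 1, it suffices to prove that $F_Y(\hat\theta)\le C(\|E\|_F^2+\xi Nd)$.

*Proof of (i).* Theorem 2 gives $F_X(\hat\theta)\le F_X(\theta^\star)$. By (17), $F_Y(\hat\theta)\le4\|E\|_F^2$. ∎

*Proof of (ii).* Except with probability $e^{-Nd/8}\le e^{-5L}$, we have $\|Y\|_F^2\le2Nd$, and hence $\|X\|_F^2\le4Nd+2\|E\|_F^2$. Apply Theorem 2 at $\hat\theta$ and at $\theta^\star$. Since $\omega\le1$, this gives $F_X(\hat\theta)\le C(\|E\|_F^2+\omega Nd)$. Now use (17). ∎

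For part (iii), we bound the number of samples without a clear margin. Given $\theta$, relabel it so that the identity permutation attains ${\rm err}(\theta)$. Call $i$ *decided* if $\|x^{(i)}\|^2\le4d$ and
$$\|(I-P_k)x^{(i)}\|^2\ge\|(I-P_{z_i})x^{(i)}\|^2+\rho d/250\qquad\text{for all }k\ne z_i.$$

**Lemma 5.** *Let $\delta\le1/N$. Suppose that the event of Theorem 1 holds, together with the event of Lemma 1 for all $N\le e^L$ samples. Outside a further event of probability $2e^{-6L}$, for all $\theta$ and $E$, the number $N'$ of undecided samples satisfies*
$$dN'\le C\beta\rho^{-4}\varepsilon^{-3}\big(\|E\|_F^2+F_Y(\theta)\big).$$

*Proof.* Let $\zeta=\sqrt{\rho d}$. Fix $J$ of size $j\ge8N_{\max}/\rho$, and let $\Phi_J=\min_P\sqrt{R(P,J)}$. Since $\|P\|_F=\sqrt d$, we have $\Phi_J^2\ge\|Y_J\|_F^2-\sqrt d\,\|Y_J^TY_J\|_F$. Separating diagonal entries, pairs within a component and pairs across components gives
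$$\mathbb E\|Y_J^TY_J\|_F^2\le j(d^2+2d)+jN_{\max}d+j^2(1-\rho)d\le j^2d(1-\rho/2).$$
Thus $\mathbb E\Phi_J^2\ge j\zeta^2/4$. As ${\rm Var}\,\Phi_J\le1$, we get $\mathbb E\Phi_J\ge\zeta\sqrt j/2-1$. Apply Lemma 7 to $\mathbb E\Phi_J-\Phi_J$ with $h=j$. It gives, for all such $J$,
$$\Phi_J\ge\zeta\sqrt j/2-1-4\sqrt{jL}>\zeta\sqrt j/10.$$

Let $J_k=\{i\notin\mathcal C_k:\|(I-P_k)y_i\|\le\zeta/10\}$. The last display forces $|J_k|<8N_{\max}/\rho$. Lemma 1(b) then gives
$$|J_k|\le\frac{625\,D_k(P_k)(d+|J_k|)}{\rho d}\le\frac{CN_{\max}D_k(P_k)}{\rho^2d}.$$

Suppose that $i\notin\bigcup_kJ_k$, that $\|e_i\|\le\zeta/50$, and that $\min_k\|(I-P_k)y_i\|\le\zeta/50$. Then this minimum is attained at $k=z_i$. Hence $\|(I-P_k)x^{(i)}\|$ is at most $\zeta/25$ for $k=z_i$ and at least $2\zeta/25$ otherwise. Also $\|x^{(i)}\|\le2\sqrt d$, so $i$ is decided. Therefore
$$N'\le\frac{2500(\|E\|_F^2+F_Y(\theta))}{\rho d}+\frac{CN_{\max}\,{\rm err}(\theta)}{\rho^2d}.$$
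Bounding ${\rm err}(\theta)$ by Theorem 1 completes the proof. ∎

*Proof of (iii).* Apply Lemma 4(b) with $\kappa=\rho/250$ to the decided samples. Its condition on $M$ holds for small $c_1$. Apply Lemma 4(a) to the other samples, using $\|x^{(i)}\|^2+d\le5d+2\|e_i\|^2$ and $\omega_{\sigma_t}\le2c_1\rho^4\varepsilon^3/\beta$. For small $c_1$, Lemma 5 then gives, for all $\theta$,
$$\frac N\Lambda\big|\ell^{\rm soft}(\theta)-\ell^{\rm hard}(\theta)\big|\le\tfrac14\big(\|E\|_F^2+F_Y(\theta)\big)+C\xi Nd.$$
Using this at $\hat\theta$ and at $\theta^\star$ yields
$$F_X(\hat\theta)\le\tfrac32\|E\|_F^2+\tfrac14F_Y(\hat\theta)+C\xi Nd.$$
By (17), $F_Y(\hat\theta)\le10\|E\|_F^2+C\xi Nd$. The events used in the three parts do not depend on $E$, and they fail with total probability at most $\delta/2+3e^{-5L}\le\delta$. ∎

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We work on the events of Appendix A.3. Decided samples are correctly assigned, and $F_Y(\hat\theta)\le4\|E\|_F^2$. Part (a) therefore follows from Lemma 5.

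For (b), choose $c$ small enough that $\|e_i\|\le\sqrt{\rho d}/10$ and, by (4), $\|\hat P_k-P_k^\star\|\le\sqrt\rho/10$ for all $k$. Since $\|y_i\|^2\le2d$,
$$\Big|\|(I-\hat P_k)x^{(i)}\|-\|(I-P_k^\star)y_i\|\Big|\le\sqrt{\rho d}/4.$$
The second norm is zero for $k=z_i$, and it is at least $\sqrt{\rho d/2}$ otherwise by Lemma 1(a). Hence every assignment is correct.

If $\hat\theta$ is an unconstrained minimizer, replacing $\hat P_k$ by $P_k^\star$ cannot decrease $F_X$. This gives $\|(I-\hat P_k)X_{\mathcal C_k}\|_F\le\|E_{\mathcal C_k}\|_F$, and so
$$s_d(A_{\mathcal C_k})\sqrt{D_k(\hat P_k)}\le\|(I-\hat P_k)Y_{\mathcal C_k}\|_F\le2\|E_{\mathcal C_k}\|_F.$$
By (3), $\sqrt{N_k}-\sqrt d\ge\varepsilon\sqrt d/2\ge C_0\sqrt L/2$. Lemma 6(c) thus gives $s_d(A_{\mathcal C_k})\ge\frac12(\sqrt{N_k}-\sqrt d)$ for all $k$, except with probability $e^{-5L}$. The bound follows because $4\sqrt2\le6$. ∎

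*Proof of Corollary 2.* By the Chernoff bound, except with probability $Ke^{-\gamma^2d/32}\le\delta$,
$$N_{\min}\ge(1-\gamma/4)N/K\ge(1+\gamma/2)d.$$
Then $\varepsilon\ge\gamma/3$, so (3) holds, and Theorem 3(ii) gives the second inequality. For the first, couple the two mixtures as $(\hat P_{\Pi(k)}g,\,P_k^\star g)$ with $k$ uniform and $g\sim\mathcal N(0,I_n)$. For the optimal $\Pi$, the expected squared distance is ${\rm err}(\hat\theta)/K$. ∎

### A.5 Proof of Theorem 4

*Proof of (i).* Condition on the labels and on $A$. After a rotation of each basis, write $U_k^\star=[U_k',U_k'']$, where $U_k''$ has $(d-N_k)_+$ columns and the data depend only on the $U_k'$. Given all the $U_k'$, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-Kd\ge2Kd$.

Let $\bar P$ project onto the sum of the estimated subspaces, which has dimension at most $Kd$. Then $\mathbb E\|(I-\bar P)U_k''\|_F^2\ge(d-N_k)_+/2$. For every $l$, we have $\|\hat P_l-P_k^\star\|_F^2\ge2\|(I-\bar P)U_k''\|_F^2$. Summing over $k$ gives $\mathbb E\,{\rm err}(\hat\theta)\ge\sum_k(d-N_k)_+\ge Kd-N$. ∎

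*Proof of (ii).* We construct $E$ and $\hat\theta$ with $F_X(\hat\theta)=0$, so that $\hat\theta$ is a global minimizer by Theorem 2. Deleting samples preserves this equality and does not increase $\|E\|_F$. We may therefore add independent samples and assume that all $N_k=d+m$.

Form $\lfloor K/3\rfloor\ge K/5$ disjoint triples of components. Fit any leftover component by its true subspace, with no noise. For a triple, say $(1,2,3)$, proceed as follows.

- Let $\hat P_1$ project onto the span of $\lfloor d/2\rfloor$ points of $\mathcal C_1$ and $\lceil d/2\rceil$ points of $\mathcal C_2$.
- Let $\hat P_2$ project onto the span of $\lceil d/2\rceil$ further points of $\mathcal C_1$ and $\lfloor d/2\rfloor$ further points of $\mathcal C_2$.
- Add noise only to $\mathcal C_3$, replacing $Y_{\mathcal C_3}$ by its best approximation of rank $d-2m$. Let $\hat P_3$ project onto the span of this matrix and the $2m$ unused points of $\mathcal C_1\cup\mathcal C_2$.

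Almost surely, these projectors have rank $d$ and fit all samples of the triple exactly. By orthogonality, $\|\hat P_l-P_k^\star\|_F^2\ge2\lfloor d/2\rfloor\ge2d/3$ for $l=1,2$ and every $k$. Hence ${\rm err}(\hat\theta)\ge\frac K5\cdot\frac{4d}3\ge Kd/4$.

The squared norm of the noise in this triple is at most $2m\,s_{d-2m+1}(A_{\mathcal C_3})^2$. Append $m$ independent Gaussian rows to $A_{\mathcal C_3}$, which cannot decrease its singular values. Lemma 6(d) with $q=d+m$ and $l=3m$ gives $s_{d-2m+1}(A_{\mathcal C_3})\le Cm/\sqrt d$, except with probability $e^{-cm}$. A union bound over the triples completes the proof. ∎

## Appendix B. Auxiliary Results

**Lemma 6.** *The following standard bounds hold for all $v>0$.*

*(a) [BLM13] Let $G$ be a 1-Lipschitz function of a standard Gaussian vector, and let $M$ be its mean or a median. Then $\mathbb P(G>M+v)\le e^{-v^2/2}$ and ${\rm Var}\,G\le1$.*

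*(b) [LM00, Lemma 1] Let $a$ be standard Gaussian, $0\preceq B\preceq I$ and $b={\rm tr}\,B>0$. Each of the events $a^TBa\le b-2\sqrt{bv}$ and $a^TBa\ge b+2\sqrt{bv}+2v$ has probability at most $e^{-v}$. In particular, $\mathbb P(a^TBa\le b/2)\le e^{-b/16}$ and $\mathbb P(a^TBa\ge2b)\le e^{-b/8}$.*

*(c) [DS01, Theorem II.13] A standard Gaussian $d\times q$ matrix $G$ with $q\ge d$ satisfies $\mathbb P(s_d(G)\le\sqrt q-\sqrt d-v)\le e^{-v^2/2}$.*

*(d) [Wei17, Theorem 1.6; see also Sza91] A standard Gaussian $q\times q$ matrix $G$ satisfies $\mathbb P(s_{q+1-l}(G)>Cl/\sqrt q)\le e^{-cl}$ for $1\le l\le q$.*

**Lemma 7.** *Let $L\ge\log4$. For each integer $h\ge1$, let $\mathcal G_h$ be a family of at most $e^{2hL}$ 1-Lipschitz functions of a standard Gaussian vector. Suppose that each function satisfies $\mathbb P(G\le0)\ge1/2$ or $\mathbb EG\le0$. Then, with probability at least $1-2e^{-6L}$, we have $G\le4\sqrt{hL}$ for all $h$ and all $G\in\mathcal G_h$.*

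*Proof.* By Lemma 6(a), the failure probability is at most $\sum_{h\ge1}e^{2hL}e^{-8hL}\le2e^{-6L}$. ∎

In every application above, a member of $\mathcal G_h$ is determined by an index $k\in[K]$ and a set of $h$ samples chosen from at most $e^L$. Hence $|\mathcal G_h|\le Ke^{hL}\le e^{2hL}$, as Lemma 7 requires.
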